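# A nonlinear Hautus theorem: exponential unknown input observers and estimators near compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the state of a smooth continuous-time system, affine in an unknown input of arbitrary size, can be estimated exponentially fast near a compact set. For linear systems, Hautus answered this with a rank condition and a minimum phase condition. We prove a nonlinear counterpart. Suppose that the distribution spanned by the unknown input fields and their Lie brackets is the kernel of the differential of a smooth map, or that its dimension is at least the number of outputs, as for square systems. Then a finite-dimensional, derivative-free observer exists if and only if there are first integrals of these fields which, together with the output, embed the state and have attractive convexified zero dynamics. The observer can be chosen robust to measurement noise. Under the first hypothesis, a second criterion characterizes the existence of robust estimators of any form. The two criteria differ: a planar polynomial system has a robust moving horizon estimator but no observer.

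## I. Introduction

An unknown input observer (UIO) reconstructs the state of a plant from its output, however large the unmeasured input may be. For $\dot x=Ax+Bw$, $y=Cx$, Hautus [2] proved that a UIO exists exactly when

$$\operatorname{rank}CB=\operatorname{rank}B,\qquad y\equiv0\ \Rightarrow\ x(t)\to0. \tag{H}$$

These conditions characterize strong$^*$ detectability. They remain the basis of the linear theory, see for instance [3].

Guo, Moreno and Streif [1] recently gave a nonlinear version in discrete time. They show that a robust unknown input state estimator (UISE) exists if and only if pairs of trajectories satisfy an incremental inequality. They reduce this inequality to conditions of the type (H) for linear systems only. Their second design assumes a decoupling transformation with a detectable residual model, and this assumption too is shown to be necessary only in the linear case.

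In continuous time, an unbounded input can move the state arbitrarily fast. Nonlinear designs rest on decoupling transformations or related partial differential equations [4]–[6], or on dissipativity [8]. Existence conditions have been studied for single-input single-output systems [7] and state affine systems [9]. Martinelli [10], [11] characterizes local unknown input observability, but allows derivatives of the output. We know of no earlier necessary and sufficient counterpart of (H) for a general nonlinear drift with several outputs.

We give such a counterpart for smooth systems that are affine in the unknown input. All results concern exponential convergence near a compact set. Let $\mathcal L$ be the distribution spanned by the unknown input fields and their brackets. The contributions are as follows.

- **Estimators.** Suppose $\mathcal L$ is the kernel of the differential of a smooth map. Then a robust UISE exists if and only if a rank condition holds on $\mathcal L$ and a relaxed form of the zero dynamics is attractive (Theorem 10).
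- **Observers.** Suppose the same, or that $\dim\mathcal L$ is at least the number of outputs. Then a UIO exists if and only if there is a minimum phase decoupling map (Theorem 12). Thus decoupling, with redundant coordinates allowed, is necessary whatever the form of the observer. For square systems no integrability is assumed. The sufficiency part needs neither hypothesis.
- **The gap.** At a regular equilibrium, both criteria reduce to (H) with $\operatorname{im}B$ replaced by $\mathcal L$. On larger sets, moving horizon estimation (MHE) can succeed where every observer fails.

Several tools are borrowed. Approximating bracket directions by fast inputs goes back to [12], [13], and the resulting loss of continuity in the uniform norm is familiar from [14]. Chattering and convexification are classical [15]. Our observer uses a shrinking grid of model copies, an idea taken from [16] and related to the observer banks of [17].

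Section II states the problem. Sections III and IV treat estimators and observers, Section V gives examples, and Section VI concludes. Two auxiliary propositions are proved in the Appendix.

*Notation:* Smooth means $C^\infty$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $\|y\|_I=\sup_{s\in I}\|y(s)\|$. The open $\rho$-neighbourhood of $\mathbb X$ is $\mathbb X_\rho$. For two trajectories, $\delta x=\tilde x-x$ and $\delta y=\tilde y-y$. The constant $C$ may change from line to line.

## II. Problem setup

Consider

$$\dot x=f(x,u)+G(x)w,\qquad y=h(x), \tag{1}$$

with $x\in\mathbb R^n$, $y\in\mathbb R^p$, and smooth $f$, $h$, $G=(g_1,\dots,g_q)$. The known input $u$ is measurable with values in a nonempty compact set $\mathbb U$. The unknown input $w$ is measurable and locally bounded, but no bound on it is given. The measurement $\bar y$ is any locally bounded Borel function, and $\bar y-y$ is the noise.

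Fix a nonempty compact set $\mathbb X\subset\mathbb R^n$, which need not be invariant. A *trajectory in* $\mathbb X_\rho$ is a solution on an interval $[0,t]$ that stays in $\mathbb X_\rho$. Only values near $\mathbb X$ matter, so we take the data and the first integrals below to have compact support in $x$. Two trajectories that are compared always share $u$.

**Definition 1 (Robust UISE).** A causal map $\hat x(t)=\Psi_t(\bar x_0,u_{[0,t]},\bar y_{[0,t]})$ is a robust UISE if there are $\rho,c,\lambda>0$ such that

$$\|x(t)-\hat x(t)\|\le ce^{-\lambda t}\|x(0)-\bar x_0\|+c\sup_{s\le t}e^{-\lambda(t-s)}\|y(s)-\bar y(s)\| \tag{2}$$

for all trajectories in $\mathbb X_\rho$, all priors $\bar x_0\in\mathbb R^n$ and all $\bar y$.

This is the exponential, continuous-time form of the notion in [1].

**Definition 2 (UIO).** Consider a finite-dimensional system

$$\dot\zeta=F(\zeta,u,\bar y),\qquad \hat x=H(\zeta,\bar y),\qquad \zeta(0)=\iota(\bar x_0), \tag{3}$$

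with $F,H$ locally Lipschitz and $\iota$ continuous, which is forward complete for all $u$ and $\bar y$. It is a UIO if there are $\rho,c,\lambda>0$ such that (2) holds whenever $\bar y=y$. It is a robust UIO if (2) holds for all $\bar y$.

Let $\mathcal L(x)$ be the space of values at $x$ of the Lie algebra generated by $g_1,\dots,g_q$. A *first integral* is a smooth map $T$ with $DT\,G=0$ near $\mathbb X$. It satisfies $\mathcal L\subset\ker DT$ near $\mathbb X$, and along trajectories there

$$\tfrac{d}{dt}T(x)=\varphi(x,u):=DT(x)f(x,u).$$

**Assumption 3.** There is a first integral $T$ with $\ker DT(x)=\mathcal L(x)$ for all $x\in\mathbb X$.

This holds if $G$ is constant in some coordinates. It holds with $T=0$ if the $g_i$ are bracket generating. By the Frobenius theorem, it also holds on small sets around any point near which $\dim\mathcal L$ is constant.

Under Assumption 3, semicontinuity of the two dimensions shows that $\ker DT=\mathcal L$ near $\mathbb X$, and that $T$ has locally constant rank there.

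An *orbit* in an open set is a maximal set of points that can be joined within it by solutions of $\dot x=G(x)w$. We use the Chow–Rashevskii theorem [18]: if a connected submanifold has tangent spaces $\mathcal L(x)$, then any two of its points can be joined within it by such a solution, with $w$ piecewise constant. Hence, under Assumption 3 and for small $\rho$, the orbits in $\mathbb X_\rho$ are the connected components of the level sets of $T$ in $\mathbb X_\rho$.

## III. Unknown input state estimators

### A. Strong$^*$ nonlinear detectability

This subsection does not use Assumption 3.

**Definition 4.** System (1) is strong$^*$ nonlinearly detectable if there are $\rho,c,\lambda>0$ such that any two trajectories in $\mathbb X_\rho$ satisfy

$$\|\delta x(t)\|\le ce^{-\lambda t}\|\delta x(0)\|+c\sup_{s\le t}e^{-\lambda(t-s)}\|\delta y(s)\|. \tag{4}$$

The first lemma follows the reasoning of [1], [19]. McShane's extension formula [20] avoids the need for minimizers.

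**Lemma 5.** *A robust UISE exists if and only if (1) is strong$^*$ nonlinearly detectable. It can be chosen as an MHE with a fixed horizon.*

*Proof.* Give a robust UISE the data $\tilde x(0),\tilde y$. By (2) it returns $\tilde x(t)$, so (2) for the trajectory $x$ is (4).

Conversely, choose $N$ with $\sqrt n\,ce^{-\lambda N}\le1/2$. Let $t_0=\max(t-N,0)$. Let $\bar x=\bar x_0$ if $t_0=0$, and $\bar x=\hat x(t_0)$ otherwise. For trajectories $\tilde x$ in $\mathbb X_\rho$ on $[t_0,t]$, put

$$J(\tilde x)=ce^{-\lambda(t-t_0)}\|\tilde x(t_0)-\bar x\|+c\sup_{t_0\le s\le t}e^{-\lambda(t-s)}\|\tilde y(s)-\bar y(s)\|.$$

Set $\hat x_i(t)=\inf_{\tilde x}(\tilde x_i(t)+J(\tilde x))$, or $0$ if there is no such trajectory. By (4), $\|\tilde x(t)-x(t)\|\le J(\tilde x)+J(x)$. Since $x$ is itself a candidate, $|\hat x_i(t)-x_i(t)|\le J(x)$. Iterating $\|\hat x(t)-x(t)\|\le\sqrt n\,J(x)$ gives (2) with new constants. ∎

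An observer cannot make use of very short events in the output. This gives a different inequality.

**Lemma 6.** *Suppose a UIO exists, with constants $\rho,c,\lambda$. For every $\bar t$ there is $C$ such that any two trajectories in $\mathbb X_\rho$ satisfy, for $t\le\bar t$,*

$$\|\delta x(t)\|\le ce^{-\lambda t}\|\delta x(0)\|+C\|\delta y(t)\|+C\int_0^t\|\delta y\|\,ds. \tag{5}$$

*Proof.* Run (3) twice from the prior $\tilde x(0)$. With $\tilde y$ it returns $\tilde x(t)$. With $y$ it returns a point within $ce^{-\lambda t}\|\delta x(0)\|$ of $x(t)$.

For a forward complete, locally Lipschitz system with inputs in a compact set, the states reachable from a compact set in bounded time form a bounded set [21, Prop. 5.1]. Thus $F$ and $H$ have Lipschitz constants valid for all these runs. Gronwall's inequality bounds the difference of the two estimates by the last two terms of (5). ∎

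**Lemma 7.** *If (4) or (5) holds, then $\ker Dh(x)\cap\mathcal L(x)=\{0\}$ for all $x\in\mathbb X_\rho$. If (5) holds, then $h$ is injective on every orbit in $\mathbb X_\rho$.*

*Proof.* Either inequality gives $\|\delta x(t)\|\le C_0\|\delta y\|_{[0,t]}$ when $\delta x(0)=0$ and $t\le1$.

Let $\dim\mathcal L$ be constant near $a\in\mathbb X_\rho$, and let $\xi\in\mathcal L(a)$. The Frobenius theorem gives a local map $T$ with $\ker DT=\mathcal L$. Traverse the constant curve $a$ and the segment from $a$ to $a+\ell\xi$ in time $\ell^2$. Both have defect $O(\ell^2)$ in the sense of Proposition 19. Hence they lie within $O(\ell^2)$ of trajectories starting at $a$. Dividing by $\ell$ and letting $\ell\to0$ gives $\|\xi\|\le C_0\|Dh(a)\xi\|$.

Such points $a$ are dense, and $C_0$ does not depend on $a$. So $\|g\|\le C_0\|Dh\,g\|$ on $\mathbb X_\rho$ for every field $g$ of the Lie algebra.

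Now let $a,b$ lie on one orbit. Speeding up a path from $a$ to $b$ gives trajectories whose duration tends to zero and whose endpoints tend to $b$. Compare them with the trajectory from $a$ with $w=0$. Then (5) yields $\|a-b\|\le C\|h(a)-h(b)\|$. ∎

### B. Relaxed zero dynamics

Exponential estimates constrain infinitesimally close states as well as distinct ones, cf. [22]. To treat both together, define for a smooth function $k$ and $\varepsilon\ge0$

$$\Delta_\varepsilon k(x,\xi)=\int_0^1Dk(x+\theta\varepsilon\xi)\,\xi\,d\theta.$$

This equals $(k(x+\varepsilon\xi)-k(x))/\varepsilon$ if $\varepsilon>0$, and $Dk(x)\xi$ if $\varepsilon=0$. For a first integral $T$ and $\pi=(x,\xi)$, put

$$S_\varepsilon(\pi)=\big(T(x),\Delta_\varepsilon T(\pi)\big),\qquad \Phi_\varepsilon(\pi,u)=\big(\varphi(x,u),\Delta_\varepsilon\varphi(\pi,u)\big),$$

$$\mathbb P_\varepsilon=\{\pi: x\in\mathbb X,\ x+\varepsilon\xi\in\mathbb X\},\qquad \mathbb Z_\varepsilon=\{\pi\in\mathbb P_\varepsilon:\Delta_\varepsilon h(\pi)=0\}.$$

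Two trajectories $x$ and $x+\varepsilon\xi$ satisfy $\frac d{dt}S_\varepsilon(\pi)=\Phi_\varepsilon(\pi,u)$, whatever their unknown inputs. Rescaling $\xi$ reduces every $\varepsilon>0$ to $\varepsilon=1$.

**Definition 8.** A *relaxed pair* consists of a locally absolutely continuous function $\sigma$ and nonempty connected sets $K_t\subset\mathbb P_\varepsilon\cap S_\varepsilon^{-1}(\sigma(t))$, with compact graph over compact time intervals, such that

$$\dot\sigma(t)\in\operatorname{conv}\Phi_\varepsilon\big((K_t\cap\mathbb Z_\varepsilon)\times\mathbb U\big)\quad\text{for almost all }t.$$

The pair is *silent* if $K_t\subset\mathbb Z_\varepsilon$ for all $t$.

One should think of $K_t$ as the set that two trajectories sweep infinitely fast at time $t$. Two ordinary trajectories in $\mathbb X$ with equal outputs give a silent pair in which each $K_t$ is a point.

**Lemma 9.** *Let $T$ be as in Assumption 3. Let $(\sigma,K)$ be a relaxed pair on $[0,t_1]$, $t_1>0$, and let $\pi_0=(x_0,\xi_0)\in K_0\cap\mathbb Z_\varepsilon$ and $\pi_1=(x_1,\xi_1)\in K_{t_1}\cap\mathbb Z_\varepsilon$. Suppose that (5) holds, or that (4) holds and the pair is silent. Then $\|\xi_1\|\le ce^{-\lambda t_1}\|\xi_0\|$.*

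*Proof.* Divide $[0,t_1]$ into closed cells $I$ of equal length $\ell<1$. The set $K_I=\bigcup_{t\in I}K_t$ is compact. It is connected, since a splitting of $K_I$ into two disjoint compact sets would split $I$ into two disjoint closed sets. The mean of $\dot\sigma$ over $I$ is a finite convex combination $\sum_k\alpha_k\Phi_\varepsilon(\pi^k,u^k)$ with $\pi^k\in K_I\cap\mathbb Z_\varepsilon$.

At each grid time $t$ choose a point of $K_t$, taking $\pi_0$ and $\pi_1$ at the ends. Construct a continuous curve $\pi(t)=(\gamma(t),\xi(t))$ through these points, and an input $u$, as follows. In the cell $I$, the curve rests at $\pi^k$, with input $u^k$, for a time $(1-\ell)\ell\alpha_k$. The remaining time $\ell^2$ is used to travel between these points within the open $\ell$-neighbourhood of $K_I$, which is path connected.

Since $\sigma$ is Lipschitz, $S_\varepsilon(\pi(t))=\sigma(t)+O(\ell)$. The integral of $\Phi_\varepsilon(\pi,u)$ over a cell differs from the increment of $\sigma$ by $O(\ell^2)$. Hence, uniformly in $t$,

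$$S_\varepsilon(\pi(t))-S_\varepsilon(\pi(0))-\int_0^t\Phi_\varepsilon(\pi,u)\,ds=O(\ell). \tag{6}$$

Moreover, $\Delta_\varepsilon h(\pi(\cdot))$ vanishes at $t_1$ and is $O(\ell)$ in $L^1$. For a silent pair it is $O(\ell)$ uniformly.

If $\varepsilon>0$, then (6) shows that $\gamma$ and $\gamma+\varepsilon\xi$ have defect $O(\ell)$. Proposition 19 gives trajectories within $O(\ell)$ of them. Apply (5) or (4), and let $\ell\to0$.

If $\varepsilon=0$, first take a trajectory $x=\gamma+O(\ell)$. Then

$$T(x+\ell\xi)=T(x)+\ell DT(\gamma)\xi+O(\ell^2),$$

and likewise for $\varphi$. Since $x$ has defect zero, the second block of (6) shows that $x+\ell\xi$ has defect $O(\ell^2)$. Proposition 19 gives a trajectory $\tilde x$ with

$$\delta x=\ell\xi+O(\ell^2),\qquad \delta y=\ell\,\Delta_0h(\pi)+O(\ell^2).$$

Apply (5) or (4), divide by $\ell$, and let $\ell\to0$. ∎

We can now prove the counterpart of (H) for estimators. Condition (ii) asks for neither a rate nor uniformity.

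**Theorem 10.** *Let $T$ be as in Assumption 3. A robust UISE exists if and only if*

1. *$\ker Dh(x)\cap\mathcal L(x)=\{0\}$ for all $x\in\mathbb X$, and*
2. *for $\varepsilon\in\{0,1\}$, every silent relaxed pair on $[0,\infty)$ satisfies $\max_{(x,\xi)\in K_t}\|\xi\|\to0$.*

*We refer to these conditions as (i) and (ii).*

*Proof.* **Necessity** follows from Lemmas 5, 7 and 9.

**Sufficiency:** By (i), the differential of $(T,h)$ is injective on $\mathbb X$. So there are $\rho_0,r_0,c_0>0$ such that $DT\,G=0$ on $\mathbb X_{\rho_0}$ and

$$\|a-b\|\le c_0\big(\|T(a)-T(b)\|+\|h(a)-h(b)\|\big)\quad\text{if }a,b\in\mathbb X_{\rho_0},\ \|a-b\|\le r_0. \tag{7}$$

As long as $\|\delta x\|\le r_0$, Gronwall's inequality for $T(\tilde x)-T(x)$ gives

$$\|\delta x(t)\|\le M(t)\big(\|\delta x(0)\|+\|\delta y\|_{[0,t]}\big),\qquad M(t)=Ce^{Ct},\quad C\ge1. \tag{8}$$

Once $\|\delta x\|$ has been at least $r_0$, the right side is at least $r_0$. Since $\mathbb X_{\rho_0}$ is bounded, (8) holds for all pairs of trajectories in it after enlarging $C$.

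We claim that, for some integer $j>1/\rho_0$, all pairs of trajectories in $\mathbb X_{1/j}$ on $[0,j]$ satisfy

$$\|\delta y\|_{[0,j]}<\|\delta x(0)\|/j\quad\Longrightarrow\quad\min_{1\le t\le j}\|\delta x(t)\|\le\|\delta x(0)\|/2. \tag{9}$$

Otherwise take a counterexample for each $j$, and set

$$\varepsilon_j=\|\delta x_j(0)\|,\qquad \pi_j=(x_j,\delta x_j/\varepsilon_j),\qquad\sigma_j=S_{\varepsilon_j}(\pi_j).$$

By (8), the $\pi_j$ are uniformly bounded on bounded intervals. Also $\dot\sigma_j=\Phi_{\varepsilon_j}(\pi_j,u_j)$ and $\|\Delta_{\varepsilon_j}h(\pi_j)\|\le1/j$.

Pass to a subsequence such that $\varepsilon_j\to\varepsilon$, $\sigma_j\to\sigma$ locally uniformly, and the graphs of $\pi_j$ converge to a closed set $K$ in the Painlevé–Kuratowski sense [23, Thm. 4.18]. This means that all cluster points of the graphs belong to $K$, and that every point of $K$ is a limit along the whole subsequence. The sections $K_t$ are nonempty, locally uniformly bounded subsets of $\mathbb Z_\varepsilon\cap S_\varepsilon^{-1}(\sigma(t))$. Proposition 18 gives $\dot\sigma(t)\in\operatorname{conv}\Phi_\varepsilon(K_t\times\mathbb U)$ almost everywhere.

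Suppose that two disjoint open sets cover some $K_t$ and both meet it. By boundedness, there is an interval $I$, a neighbourhood of $t$ in $[0,\infty)$, such that $\pi_j(I)$ lies in their union for all large $j$. By convergence of the graphs, $\pi_j(I)$ meets both sets for large $j$. This is impossible because $\pi_j(I)$ is connected.

Thus $(\sigma,K)$ is a silent relaxed pair with $\|\xi\|\ge1/2$ on $K_t$ for $t>1$. After rescaling if $\varepsilon>0$, this contradicts (ii). The claim follows.

By (8) and (9), for each $t_0$ with $t_0+j$ in the time domain there is $t_1\in[t_0+1,t_0+j]$ such that

$$\|\delta x(t_1)\|\le\tfrac12\|\delta x(t_0)\|+(j+1)M(j)\|\delta y\|_{[t_0,t_1]}.$$

Here we take $t_1=t_0+j$ when the premise of (9) fails. Iterate, and use (8) on the last interval. This gives (4) with $\rho=1/j$ and $\lambda=\ln2/(2j)$. Lemma 5 completes the proof. ∎

## IV. Unknown input observers with residual models

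An observer misses the fast transitions between different parts of $\mathbb Z_\varepsilon$. Accordingly, connectedness disappears from the zero dynamics, which become an ordinary differential inclusion.

**Definition 11.** A first integral $T$ is a *decoupling map* if $(T,h)$ is injective on $\mathbb X$ and has an injective differential at every point of $\mathbb X$. It is *minimum phase* if, for $\varepsilon\in\{0,1\}$, every solution $\sigma=(z,\eta)$ on $[0,\infty)$ of

$$\dot\sigma\in\operatorname{conv}\{\Phi_\varepsilon(\pi,u):\ \pi\in\mathbb Z_\varepsilon,\ S_\varepsilon(\pi)=\sigma,\ u\in\mathbb U\} \tag{10}$$

satisfies $\eta(t)\to0$.

The following is our main result.

**Theorem 12.** *Suppose that Assumption 3 holds, or that $\dim\mathcal L(x)\ge p$ for all $x\in\mathbb X$. Then the following are equivalent:*

- *(a) a UIO exists;*
- *(b) a robust UIO exists;*
- *(c) a minimum phase decoupling map exists.*

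*The implication (c) ⇒ (b) needs neither hypothesis. If a map $T$ as in Assumption 3 has connected level sets in $\mathbb X$, then (c) holds if and only if it holds for this $T$.*

The second hypothesis covers all square systems, that is, those with $\operatorname{rank}G=p$ on $\mathbb X$. Clearly (b) implies (a). The remaining assertions are proved in the next two subsections.

### A. Necessity of a decoupling map

We use the following cutoff twice. Let $s$ be smooth on an open set $W$, with $Ds\,G=0$. Let $\theta$ be smooth, compactly supported in $W$, and locally constant near $\mathbb X\cap s^{-1}(0)$. Then $s$ does not vanish on the compact set $\mathbb X\cap\operatorname{supp}D\theta$. If the smooth function $\chi$ is supported close enough to $0$, then $\chi\circ s$ vanishes near that set. Therefore

$$\theta\cdot(\chi\circ s),\ \text{extended by zero, is a first integral.} \tag{11}$$

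**Lemma 13.** *If a UIO exists and $\dim\mathcal L\ge p$ on $\mathbb X$, then Assumption 3 holds.*

*Proof.* By Lemmas 6 and 7 and semicontinuity, $\dim\mathcal L=p$ on $\mathbb X_\rho$ for small $\rho$. So $\mathcal L$ defines a foliation of $\mathbb X_\rho$ whose leaves are the orbits. On each leaf, $h$ is an injective local diffeomorphism.

Every point has a chart $(s,h)$ onto a product of balls in which the plaques are the sets $s=\text{const}$. All plaques of this chart have the same image under $h$. Hence a leaf meets the chart in at most one plaque. In particular, leaves are closed in $\mathbb X_\rho$.

Fix $a\in\mathbb X$ and such a chart with $s(a)=0$. Let $W$ be the union of the leaves that meet the chart, and extend $s$ to $W$ as a constant on each leaf. A composition of flows of the $g_i$ maps a neighbourhood of any point of $W$ diffeomorphically into the chart, preserving leaves. Thus $W$ is open and $s$ is smooth.

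The set $s^{-1}(0)$ is the leaf through $a$, so $\mathbb X\cap s^{-1}(0)$ is compact. Apply (11) with $\theta=1$ near this set and $\chi(s)=s$ near $0$. This gives a first integral whose differential has kernel $\mathcal L$ near $a$. Cover $\mathbb X$ by finitely many such neighbourhoods and stack the corresponding first integrals. ∎

**Proposition 14.** *Let $T$ be as in Assumption 3. If a UIO exists, then adding finitely many first integrals to $T$ gives a minimum phase decoupling map. None need be added if the level sets of $T$ in $\mathbb X$ are connected.*

*Proof.* **Step 1: separating components.** Call the connected components of the sets $\mathbb X\cap T^{-1}(z)$ *classes*. A class lies in one orbit of $\mathbb X_\rho$ for every small $\rho$. So every first integral is constant on it.

Let $a,b$ belong to different classes in the same level set $\mathbb X\cap T^{-1}(z)$. This set is compact, so it splits into disjoint compact sets $A\ni a$ and $B\ni b$. Apply (11) with $s=T-z$, $\chi(0)=1$, $\theta=1$ near $A$ and $\theta=0$ near $B$. The resulting first integral separates $a$ from $b$.

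By the Lindelöf property, there are first integrals $\tau_1,\tau_2,\dots$ which, together with $T$, separate all classes. If the level sets are connected, take all $\tau_k=0$.

**Step 2: embedding.** By Lemmas 6 and 7, $(T,h)$ has an injective differential on $\mathbb X$, so (7) holds. Hence the pairs $a\ne b$ in $\mathbb X$ with equal values of $(T,h)$ form a compact set. By Lemma 7, each such pair lies in two different classes. Finitely many $\tau_k$ therefore separate all these pairs.

Add them to $T$. This changes neither Assumption 3 nor the classes, and $T$ is now a decoupling map. By compactness and (7), there is $c_1$ such that

$$\|\xi\|/c_1\le\|\Delta_\varepsilon T(\pi)\|\le c_1\|\xi\|\qquad(\pi\in\mathbb Z_\varepsilon,\ \varepsilon\ge0). \tag{12}$$

**Step 3: minimum phase.** Let $T_k=(T,\tau_1,\dots,\tau_k)$, and mark the blocks belonging to $T_k$ by a superscript $k$. For a solution of (10) formed with $T_j$, inequality (12) gives

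$$\|\dot\eta^0\|\le C\|\eta^0\|,\qquad\|\eta\|\le C_j\|\eta^0\|,$$

where $C$ is independent of $j$. Choose $t_1>0$ with $c_1^2ce^{-\lambda t_1}<1/2$. It suffices to find $j$ such that every solution satisfies $\|\eta^0(t_1)\|\le\|\eta^0(0)\|/2$.

Suppose that there is a violating solution $\sigma_j$ for every $j$. Rescale it so that $\|\eta_j^0(0)\|=1$. The resulting parameters $\varepsilon_j$ are bounded. For $t\in[0,t_1]$, the sets

$$Z^j_t=\{\pi\in\mathbb Z_{\varepsilon_j}:S^j_{\varepsilon_j}(\pi)=\sigma_j(t)\}$$

are uniformly bounded by (12). They are nonempty for almost all $t$, hence for all $t$ by compactness.

Along a diagonal subsequence, $\varepsilon_j\to\varepsilon$ and $\sigma_j^k\to\sigma^k=(z^k,\eta^k)$ uniformly for every $k$. All cluster points of sequences $\pi_j\in Z_t^j$ belong to

$$K_t'=\{\pi\in\mathbb Z_\varepsilon:S^k_\varepsilon(\pi)=\sigma^k(t)\text{ for all }k\}.$$

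So $K'_t$ is nonempty and compact. Proposition 18 gives $\dot\sigma^0\in\operatorname{conv}\Phi^0_\varepsilon(K'_t\times\mathbb U)$ almost everywhere.

We enlarge $K_t'$ to a connected set. By Step 1, the set $A_t=\{x\in\mathbb X:T_k(x)=z^k(t)\text{ for all }k\}$ is a class.

If $\varepsilon>0$, the values $z^k(t)+\varepsilon\eta^k(t)$ likewise define a class $\tilde A_t$. The set

$$K_t=\{(x,\xi):x\in A_t,\ x+\varepsilon\xi\in\tilde A_t\}$$

is homeomorphic to $A_t\times\tilde A_t$, hence connected.

If $\varepsilon=0$, take a large constant $\bar R$ and put

$$K_t=\{(x,\xi):x\in A_t,\ DT(x)\xi=\eta^0(t),\ \|\xi\|\le\bar R\}.$$

By the constant rank theorem, $\operatorname{im}DT(x)$ is locally constant along level sets, hence constant on $A_t$. It contains $\eta^0(t)$. So the pseudoinverse gives a continuous section $x\mapsto(x,DT(x)^+\eta^0(t))$ of $K_t$. The fibres of $K_t$ are convex, and therefore $K_t$ is connected.

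In both cases $K_t\supset K_t'$ and the graph of $K$ is compact. Thus $(\sigma^0,K)$ is a relaxed pair for $T$. Lemmas 6 and 9 together with (12) give $\|\eta^0(t_1)\|\le c_1^2ce^{-\lambda t_1}<1/2$. This contradicts $\|\eta_j^0(t_1)\|>1/2$. ∎

Lemma 13 and Proposition 14 prove (a) ⇒ (c). Once (c) ⇒ (b) is established, they also give the last assertion of Theorem 12.

### B. Observer design

Let $T$, with values in $\mathbb R^d$, be any minimum phase decoupling map. Then $(T,h)$ embeds a neighbourhood of $\mathbb X$. So there is a smooth, compactly supported $\psi$ with $\psi(T(x),h(x))=x$ near $\mathbb X$. In analogy with [1], define a residual model and its residual by

$$\dot z=\hat f(z,u,y):=\varphi(\psi(z,y),u), \tag{13}$$

$$r_\rho(z,y)=\|T(\psi(z,y))-z\|+\|h(\psi(z,y))-y\|+\operatorname{dist}(\psi(z,y),\mathbb X_\rho).$$

Both $\hat f$ and $r_\rho$ are globally Lipschitz in $(z,y)$. For small $\rho$, every trajectory in $\mathbb X_\rho$ gives a solution $z=T(x)$ of (13) with zero residual.

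**Lemma 15.** *There are $\rho,c,\lambda>0$ with the following property. Let $x$ be a trajectory in $\mathbb X_\rho$, let $\tilde z$ be any solution of (13) driven by its signals $u,y$, and put $\delta z=\tilde z-T(x)$. Then*

$$\|\delta z(t)\|\le ce^{-\lambda t}\|\delta z(0)\|+c\int_0^tr_\rho(\tilde z,y)\,ds.$$

*Proof.* Gronwall's inequality gives $\|\delta z(t)\|\le e^{Ct}\|\delta z(0)\|$. By the iteration used in Theorem 10, it suffices to find a large integer $j$ such that, with $\rho=1/j$,

$$\int_0^jr_\rho(\tilde z,y)\,ds<\|\delta z(0)\|/j\quad\Longrightarrow\quad\min_{1\le t\le j}\|\delta z(t)\|\le\|\delta z(0)\|/2.$$

Suppose there is a counterexample for each large $j$, with residual $r_j(t)$ and $\varepsilon_j=\|\delta z_j(0)\|$. Since $T$ and $\varphi$ are bounded, $r_j\ge\varepsilon_j-C$ on $[0,1]$. Hence the $\varepsilon_j$ are bounded. Put

$$\pi_j=\Big(x_j,\frac{\psi(\tilde z_j,y_j)-x_j}{\varepsilon_j}\Big),\qquad\sigma_j=\Big(T(x_j),\frac{\delta z_j}{\varepsilon_j}\Big).$$

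These functions are uniformly bounded on bounded intervals, and $\dot\sigma_j=\Phi_{\varepsilon_j}(\pi_j,u_j)$. Moreover,

$$\|S_{\varepsilon_j}(\pi_j)-\sigma_j\|+\|\Delta_{\varepsilon_j}h(\pi_j)\|\le r_j/\varepsilon_j,\qquad\operatorname{dist}(\psi(\tilde z_j,y_j),\mathbb X)\le r_j+1/j.$$

Along a subsequence, $\varepsilon_j\to\varepsilon$, $\sigma_j\to\sigma=(z,\eta)$ locally uniformly, and $r_j/\varepsilon_j\to0$ almost everywhere. For almost all $t$, the cluster points of $\pi_j(t)$ then lie in the compact set $\mathbb Z_\varepsilon\cap S_\varepsilon^{-1}(\sigma(t))$. By Proposition 18, $\sigma$ solves (10). But $\|\eta(t)\|\ge1/2$ for $t\ge1$. After rescaling if $\varepsilon>0$, this contradicts the minimum phase property. ∎

Fix this $\rho$ and write $r=r_\rho$. By Lemma 15 and the Lipschitz bounds, there are $t_0,b>0$ and $B\ge1$ such that

$$|\delta z(t_0)|\le\tfrac1{16}|\delta z(0)|+b\int_0^{t_0}r(\tilde z,y)\,ds,\qquad b\int_0^{t_0}r(\tilde z,y)\,ds\le B|\delta z(0)|. \tag{14}$$

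Choose $a_1,\dots,a_M\in[-1,1]^d$ so that every point of this cube is within $1/(8B)$ of some $a_i$ in the maximum norm. Let $\omega\in(0,1)$. Let $\alpha,\beta\ge0$ be smooth functions of period $t_0+2\omega$. Within one period they are supported in $[0,\omega]$ and $[t_0+\omega,t_0+2\omega]$ respectively, and each has integral $\ln(1/\omega)$. The observer is

$$\begin{aligned}
\dot z_0&=\hat f(z_0,u,\bar y)+\beta(t)\big(\min_i(z_i+J_i\mathbf 1)-z_0\big),&\dot R&=\beta(t)\big(2\min_iJ_i-R\big),\\
\dot z_i&=\hat f(z_i,u,\bar y)+\alpha(t)(z_0+Ra_i-z_i),&\dot J_i&=b\,r(z_i,\bar y)+\alpha(t)(R/8-J_i),\\
\hat x&=\psi(z_0,\bar y).
\end{aligned} \tag{15}$$

Here $i=1,\dots,M$, the vector $\mathbf 1$ has all entries equal to one, and the vector minimum is componentwise. Initially $z_0=z_i=T(\bar x_0)$ and $R=J_i=0$.

The pulse $\alpha$ places the copies $z_i$ on a grid of radius $R$ around $z_0$. Each copy then accumulates a score $J_i$. The pulse $\beta$ uses the scores to update the centre and the radius.

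**Proposition 16.** *For sufficiently small $\omega$, system (15) is a robust UIO.*

*Proof.* With time added as a state, (15) has the form (3). It is forward complete, and $R$ and the $J_i$ remain nonnegative.

Put $\delta_i=z_i-T(x)$ for $0\le i\le M$. Let $E$ be the largest of the numbers $|\delta_i|$, $J_i$ and $R$. Let $Q=\max(|\delta_0|-R,0)$, the amount by which the error exceeds the radius.

Consider one period, and let $V$ be the supremum of $\|\bar y-y\|$ over it. From now on, $E,Q,R,\delta_0$ denote values at its start, and a superscript $+$ denotes values at its end. We write $\lesssim$ and $\approx$ for relations that hold up to an additive error $C(\omega E+V)$, with $C$ independent of $\omega$.

During a pulse, each error variable $k$ on which it acts obeys $\dot k=k_1+\kappa(t)(k_2-k)$, with $\kappa\in\{\alpha,\beta\}$. The target $k_2$ depends only on variables on which this pulse does not act. The term $k_1$ is bounded by a constant times the current errors and $V$. Variation of constants gives

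$$|k(t)|\le|k(0)|+\sup|k_2|+\int|k_1|.$$

Hence, by Gronwall's inequality, all error variables are bounded by $C(E+V)$ throughout the period, uniformly in $\omega$. Variables on which a pulse does not act change by at most $C\omega(E+V)$ during it. Since $\exp(-\int\kappa)=\omega$, the other variables end within $C\omega(E+V)$ of their targets.

*After the first pulse,* $\delta_i\approx\delta_0+Ra_i$ and $J_i\approx R/8$. Hence $|\delta_i|\lesssim2R+Q$ for all $i\ge1$. The point $-\delta_0$ is at distance $Q$ from the cube of radius $R$, so $|\delta_i|\lesssim R/(8B)+Q$ for at least one $i\ge1$.

*Between the pulses,* apply (14). Replacing $\bar y$ by $y$ changes the copies and their scores by $O(V)$. At the end of this interval,

$$|\delta_i|\lesssim J_i+Q/16\quad(i\ge1),\qquad J_*:=\min_iJ_i\lesssim R/4+BQ.$$

Up to the same error, each component of $\min_i(\delta_i+J_i\mathbf 1)$ therefore lies between $-Q/16$ and $2J_*+Q/16$.

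*After the second pulse,* $R^+\approx2J_*$ and $|\delta_0^+|\lesssim R^++Q/16$. Consequently

$$Q^+\lesssim Q/16,\qquad R^+\lesssim R/2+2BQ,\qquad E^+\lesssim C_1(R+Q),$$

where $C_1$ is independent of $\omega$. The last bound holds because it already holds, with another constant, after the first pulse.

For $\mathcal W=R+4BQ+E/(8C_1)$, these inequalities give

$$\mathcal W^+\le\tfrac58(R+4BQ)+C(\omega E+V).$$

Thus $\mathcal W^+\le\frac58\mathcal W+CV$ for small $\omega$.

The function $\mathcal W$ is comparable to $E$, and its initial value is at most $C\|x(0)-\bar x_0\|$. Within a period the errors are at most $C(E+V)$, and this bound only involves the noise up to the current time. Finally, $\|\hat x-x\|\le C(|z_0-T(x)|+\|\bar y-y\|)$. Iterating over the periods proves (2). ∎

This completes the proof of Theorem 12. At an equilibrium, both theorems become a matrix test.

**Corollary 17.** *Let $\mathbb X=\{x_0\}$, $\mathbb U=\{u_0\}$ and $f(x_0,u_0)=0$, and let $\dim\mathcal L$ be constant near $x_0$. Put $A=D_xf(x_0,u_0)$ and $C=Dh(x_0)$, and let the columns of $B$ span $\mathcal L(x_0)$. Then (H) is equivalent to the existence of a robust UISE, and also to the existence of a UIO.*

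*Proof.* The Frobenius theorem gives $T$ as in Assumption 3, and its level sets in $\mathbb X$ are connected. Condition (i) of Theorem 10 and the decoupling property both say that $\ker C\cap\operatorname{im}B=\{0\}$. Assume this.

For $\varepsilon=1$, necessarily $\xi=0$. For $\varepsilon=0$, each set $\mathbb Z_0\cap S_0^{-1}(\sigma)$ has at most one point. So silent pairs and solutions of (10) both correspond to the curves $\xi$ with $C\xi=0$ and $DT(x_0)(\dot\xi-A\xi)=0$. These are the zero-output solutions of $\dot\xi=A\xi+Bw$. ∎

## V. Examples

**A batch reactor.** The continuous-time form of the reactor in [1] has state $(x^a,x^b,x^c)\in\mathbb X=[0,4]^3$, output $y=(x^a,x^a+x^b+x^c)$ and $G=(-2,0,1)^\top$. Its second equation is $\dot x^b=-a_1x^b+a_2x^ax^c$, with $a_1,a_2>0$.

The map $T=(x^b,x^a/2+x^c)$ is a decoupling map. On $\mathbb Z_\varepsilon$ we have $\xi=(0,\eta_1,-\eta_1)$ and $\eta_2=-\eta_1$. Hence (10) gives $\dot\eta_1\in-[a_1,a_1+4a_2]\,\eta_1$. By Theorem 12, a robust UIO exists.

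**Brackets are needed in the rank condition.** Consider a damped version of Brockett's integrator,

$$\dot x_1=w_1,\quad\dot x_2=w_2,\quad\dot x_3=-x_3+x_1w_2-x_2w_1,\qquad y=(x_1,x_2).$$

Here $Dh\,G=I$, trajectories with equal outputs approach each other like $e^{-t}$, and the linearization at $0$ satisfies (H). However, $[g_1,g_2]=(0,0,2)^\top\in\ker Dh$. By Lemmas 5–7, there is no UIO and no robust UISE for any $\mathbb X$.

**Relaxation is needed in the zero dynamics.** On $\mathbb X=[-4,4]^4$, consider

$$\dot x_1=w,\quad\dot x_2=x_4\cos x_1,\quad\dot x_3=x_4\sin x_1,\quad\dot x_4=0,\qquad y=(x_1,x_2,x_3).$$

The rank condition holds. Two trajectories with equal outputs on an interval coincide, and the test of Corollary 17 is passed at every equilibrium.

Now take $T=(x_2,x_3,x_4)$, $\varepsilon=1$ and

$$K_t=\{((x_1,0,0,0),(0,0,0,1)):|x_1|\le4\}.$$

The convex hull of the unit circle contains $0$. So these sets form a silent relaxed pair with constant $\sigma$. By Theorems 10 and 12, neither a robust UISE nor a UIO exists on $\mathbb X$.

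**An estimator but no observer.** On $\mathbb X=[-2,2]^2$, consider

$$\dot x_1=w,\quad\dot x_2=x_1-x_2,\qquad y=(x_1^2,\ x_1^3-x_1,\ x_2),$$

with $T=x_2$. The differential $Dh$ is injective. Hence the rank condition holds, and $\xi=0$ on $\mathbb Z_0$.

The set $\mathbb Z_1$ has three components, namely $\{\xi=0\}$ and the two sets $\{x_1=\pm1,\ \xi=(\mp2,0)\}$. By connectedness, a silent pair stays in one of them. On the last two, the second component of $\sigma$ would be zero with derivative $\mp2$, which is impossible. Theorem 10 and Lemma 5 therefore give a robust MHE.

On the other hand, $(1,0)$ and $(-1,0)$ lie on one orbit and have the same output. By Lemmas 6 and 7, there is no UIO of any order.

## VI. Conclusions

For exponential estimation near a compact set, Hautus' conditions extend to nonlinear systems with two changes. The rank condition must be imposed on the Lie algebra of the unknown input fields, and the zero dynamics must be relaxed. The single linear criterion splits into one for estimators and a stronger one for observers. The first is proved under Assumption 3. The second is proved under Assumption 3 or the condition $\dim\mathcal L\ge p$.

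When neither hypothesis holds, Lemma 7 remains necessary and a minimum phase decoupling map remains sufficient, but we have not closed the gap between them. Non-exponential convergence is not treated. The order of the observer (15) can be large, and the smallest possible order is not determined here.

## Appendix

The first proposition is the standard closure argument for differential inclusions [15].

**Proposition 18.** *Let $\sigma_j\to\sigma$ uniformly on a compact interval, with a common Lipschitz constant. Let $A_t$ be closed convex sets with $\operatorname{dist}(\dot\sigma_j(t),A_t)\to0$ almost everywhere. Then $\dot\sigma(t)\in A_t$ almost everywhere.*

*Proof.* The derivatives converge weakly in $L^2$. By Mazur's lemma, suitable convex combinations of the tails of $(\dot\sigma_j)$ converge to $\dot\sigma$ almost everywhere. The distance to $A_t$ is convex and continuous, so it vanishes at the limit. ∎

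The second is a form of the approximation results in [12], [13]. We prove it because we need an error bound that is linear in the defect and independent of the speed of the curve.

**Proposition 19.** *Let $T$ be smooth with $\ker DT=\mathcal L$ on an open set $\Omega$. Let $\mathbb D\subset\Omega$ be compact and $\bar t>0$. There are $C,\nu_0>0$ with the following property. Let $0<t_1\le\bar t$ and $0<\nu\le\nu_0$, let $u$ be an input, and let $\gamma:[0,t_1]\to\mathbb D$ be a continuous curve whose* defect

$$\max_{t\le t_1}\Big\|T(\gamma(t))-T(\gamma(0))-\int_0^t\varphi(\gamma,u)\,ds\Big\|$$

*is at most $\nu$. Then (1) has a trajectory $x$ in $\Omega$, with input $u$, such that $x(0)=\gamma(0)$ and $\|x-\gamma\|_{[0,t_1]}\le C\nu$.*

*Proof.* The rank of $T$ is locally constant. Cover $\mathbb D$ by finitely many bi-Lipschitz product charts $(x',x'')$ with convex image, in each of which $T$ is a bi-Lipschitz function of $x'$ alone. The slices $x'=\text{const}$ have tangent spaces $\mathcal L$.

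There are $r_0>0$ and $C_0\ge1$ for which the following manoeuvre is possible. If $a\in\mathbb D$ and $\|b-a\|\le r_0$, then $\dot x=G(x)w$ can be steered from $b$ to a point $b_*$ with

$$\|b_*-a\|\le C_0\|T(b)-T(a)\|,$$

along a path that stays within $C_0\|b-a\|+\nu$ of $a$. Indeed, take $b_*=(b',a'')$ in a common chart. Then apply the Chow–Rashevskii theorem to a thin neighbourhood, within the slice, of the segment from $b$ to $b_*$.

Choose a grid $(s_i)$ of mesh at most $\nu$, so fine that $\gamma$ varies by at most $\nu$ on each cell. Start at $x(0)=\gamma(0)$. On the cell $[s_i,s_{i+1}]$, first perform the manoeuvre with $a=\gamma(s_i)$ and $b=x(s_i)$. Speed it up so much that it fits in the cell and the drift changes its path by at most $\nu$. Then use $w=0$ for the rest of the cell.

Put $m(t)=\|T(x)-T(\gamma)\|_{[0,t]}$. From the end of the manoeuvre until $s_{i+1}$,

$$\|x-\gamma\|\le C_0m(s_i)+C\nu.$$

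The same bound from the preceding cell controls $\|b-a\|$, and hence the path of the manoeuvre itself. Therefore $\|x-\gamma\|\le C(m(s_i)+\nu)$ on the whole cell, with $C$ independent of $i$ and of the grid.

Since $\frac d{dt}T(x)=\varphi(x,u)$, the defect bound gives

$$m(t)\le\nu+C\int_0^t(m(s)+\nu)\,ds.$$

Gronwall's inequality yields $m\le C\nu$, and hence $\|x-\gamma\|\le C\nu$. For small $\nu_0$, these bounds keep the next cell in $\Omega$ and ensure $\|b-a\|\le r_0$ at its start. By induction, the construction continues up to $t_1$. ∎
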